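# Piecewise affine shape parametrizations under a distortion bound: a nearly optimal approximation theorem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced basis methods for optimal design describe shapes through maps that are affine on each cell of a fixed triangulation. The stability constants of the pulled-back Laplacian are governed by the distortion of these maps. We determine, up to a logarithmic factor, the accuracy of this parametrization in the plane. Let $K>1$ and consider the $K$-quasiconformal self-maps of a square that preserve each side. On any shape-regular triangulation of size $h$, every such map is approximated by a piecewise affine homeomorphism *with the same bound* $K$. The error is $O(h|\log h|^4)$ in $L^2$ and $O((h|\log h|^4)^{1/K})$ in the maximum norm, without further regularity assumptions. On quasi-uniform meshes both powers of $h$ are optimal. For a potential flow design problem, we deduce an algebraic bound on the gap between the parametrized optimum and the optimum over the whole class.

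## 1 Introduction

A certified reduced basis (RB) method for optimal design starts by replacing a class of shapes with a finite-dimensional family. The usual choice is a family of piecewise affine maps of a reference domain, because it makes the state operator affine in the parameter functions [18]. Manzoni and Pagani [14] treat airfoils in this way, with three parameters and 184 affine terms. They base on this structure both the well-posedness of the problem and their error bounds for the cost, its gradient and the optimal parameters.

Such bounds compare two models of the same parametrized problem. They do not say how far its optimum is from the best shape. To pose that question one needs a class of shapes, and the RB framework suggests one. The pulled-back Laplacian has coefficient between $K^{-1}$ and $K$ exactly when the map is $K$-quasiconformal. We therefore ask how well piecewise affine maps on a fixed mesh approximate all maps with given stability constants.

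The difficulty is the constraint. It is nonconvex, it may be active everywhere, and the map may oscillate below the mesh scale. Nodal interpolation does not respect it, and for large $K$ need not even preserve orientation. Averaging the Beltrami coefficient respects it, but the map is not a weakly continuous function of that coefficient.

Smooth approximation with the same $K$ is classical, without a rate [12]. Piecewise affine or smooth approximation of planar homeomorphisms is known in the Sobolev [11], Hölder [3] and bi-Lipschitz [6] classes. Those constructions are adapted to the individual map and do not keep a prescribed distortion bound. A recent qualitative result covers distortion close to one in all dimensions [15]. Spaces of bounded distortion maps on a fixed mesh are used in geometry processing [13]. The closest quantitative work is [9], which approximates the extremal map for a fixed finite set of marked points by maps with piecewise constant Beltrami coefficient. Related results concern convergence of discretized convex shapes [2], and piecewise constant effective tensors whose spectral bounds are checked a posteriori [7]. We know of no earlier rate that holds for the whole class, on a fixed mesh, with $K$ unchanged.

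In this work:

1. we prove such a rate for the side-preserving quasiconformal self-maps of a square (Theorem 2.1);
2. we show that it is optimal up to logarithms on quasi-uniform meshes and, in $L^2$, among all linear parametrizations (Proposition 6.1);
3. we deduce an algebraic bound on the parametrization error in a potential flow design problem (Corollary 6.2).

The proof uses quadratic differentials as dual variables for the distortion constraint. Its classical ingredients are Teichmüller's theorem [4, 8] and the length–area inequalities of Reich–Strebel [17] and Minsky [16]. We combine a duality inequality with the Brouwer degree, an idea borrowed from the construction of spherical designs in [5]. The main new step is Proposition 5.1. Sliding the marked points along the two foliations of a differential gains an amount *linear* in its residues, and this gain pays for the distortion created by interpolation.

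Sect. 2 states the problem and the main result, and Sect. 3 collects tools from quasiconformal theory. Sect. 4 estimates the distortion of an interpolant. The approximating map is constructed in Sect. 5. Lower bounds and the application to design are in Sect. 6.

## 2 Problem setting

We identify $\mathbb R^2$ with $\mathbb C$ and let $D=(0,1)^2$. Fix $K>1$ and put $k=(K-1)/(K+1)$. A homeomorphism $\Phi\in H^1_{loc}$ is *$K$-quasiconformal* if $\Phi_{\bar z}=\nu\Phi_z$ with $|\nu|\le k$ a.e. The function $\nu$ is its Beltrami coefficient, and the least admissible $K$ is its *distortion*.

Let $\mathcal A_K$ be the set of $K$-quasiconformal homeomorphisms of $\overline D$ that map each side onto itself. Admissible shapes are the images $\Phi(\Omega)$ of a reference domain $\Omega\subset D$. A change of variables gives

$$\int_{\Phi(\Omega)}\nabla u\cdot\nabla v=\int_\Omega B_\nu\nabla(u\circ\Phi)\cdot\nabla(v\circ\Phi),\qquad B_\nu\xi\cdot\xi=\frac{|\xi-\nu\bar\xi|^2}{1-|\nu|^2}. \tag{1}$$

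The symmetric matrix $B_\nu$ has determinant one. It satisfies $K^{-1}\le B_\nu\le K$ if and only if $|\nu|\le k$.

Let $\mathcal T_h$ be a conforming triangulation of $\overline D$ with diameters at most $h\le1/2$ and angles at least $\theta_0>0$. We set

$$\mathcal A_{K,h}=\{\Phi\in\mathcal A_K:\ \Phi\text{ is affine on every triangle of }\mathcal T_h\}.$$

The nodal values of these maps form a compact parameter set $\mathcal P_{ad}\subset\mathbb R^d$. On it, the form (1) has an affine decomposition with three terms per triangle. If $\mathcal T_h$ is quasi-uniform, then $d\approx h^{-2}$.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\approx$ depend only on $K$ and $\theta_0$.

**Theorem 2.1.** *Let $K>1$ and $\varepsilon_h=h|\log h|^4$. For every $\Phi\in\mathcal A_K$ there is $\Phi_h\in\mathcal A_{K,h}$ of the form*

$$\Phi_h=H\circ\Phi\circ T,\qquad H,T\in\mathcal A_C,\qquad \|H-\mathrm{id}\|_{L^\infty}+\|T-\mathrm{id}\|_{L^\infty}\lesssim\varepsilon_h .$$

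*Moreover,*

$$\|\Phi-\Phi_h\|_{L^2(D)}\lesssim\varepsilon_h,\qquad \|\Phi-\Phi_h\|_{L^\infty(D)}\lesssim\varepsilon_h^{1/K}. \tag{2}$$

For $h$ bounded below we can take $\Phi_h=H=\mathrm{id}$ and $T=\Phi^{-1}$. Hence we assume that $h$ is small.

## 3 Quasiconformal maps and duality

### 3.1 Reflection and standard estimates

A map of $\mathbb C$ is called *symmetric* if it commutes with the reflections in the lines $\operatorname{Re}z\in\mathbb Z$ and $\operatorname{Im}z\in\mathbb Z$. By reflection, $\mathcal A_K$ is the set of symmetric $K$-quasiconformal maps of $\mathbb C$. These descend to the torus $\mathbb T=\mathbb C/(2\mathbb Z+2i\mathbb Z)$. A Beltrami coefficient or a quadratic differential on $\mathbb T$ is symmetric if each reflection changes its value into the complex conjugate. We write $\|\cdot\|$ for the norm of $L^1(\mathbb T)$, and $\langle f\rangle_U$ for the mean of $f$ over $U$.

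We use the following facts about a $K$-quasiconformal map $G$ of $\mathbb C$; see [1].

- **(Q1)** $G$ is quasisymmetric. For a disc or square $U$, the diameters of $G(U)$ and of the image of a fixed dilate of $U$ are both comparable to $|G(U)|^{1/2}$. If $G$ fixes $v\ne v'$, then $|G(z)-z|\lesssim|v-v'|$ whenever $|z-v|\lesssim|v-v'|$.
- **(Q2)** For some $p=p(K)>2$ and every disc $U$, $\langle|DG|^p\rangle_U^{1/p}\lesssim\operatorname{diam}G(U)/\operatorname{diam}U$.
- **(Q3)** The maps of $\mathcal A_K$ and their inverses are uniformly Hölder continuous on $\overline D$ with exponent $1/K$.

We first show that a small margin in the constraint is inexpensive.

**Lemma 3.1.** *For $\Phi\in\mathcal A_K$ and $0<\eta\le c$ there is $H\in\mathcal A_{1+C\eta}$ with $\|H-\mathrm{id}\|_{L^\infty}\lesssim\eta$ such that $H\circ\Phi$ has distortion at most $Ke^{-\eta}$.*

*Proof.* For $|\zeta|<1$ let $\Phi^\zeta$ have Beltrami coefficient $\zeta\nu_\Phi/k$ and fix $0$ and $2$. It conjugates the period lattice to a lattice generated by $2$ and $2q(\zeta)$. The function $q$ is holomorphic with values in the upper half-plane, and $q(0)=q(k)=i$. The Schwarz lemma gives

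$$\left|\frac{q(\zeta)-i}{q(\zeta)+i}\right|\le|\zeta|\,b,\qquad b=\left|\frac{k-\zeta}{1-k\zeta}\right|.$$

Take $\zeta\in[0,k]$. Then $\Phi^\zeta(D)$ is a rectangle. The vertical stretch $N$ that maps it onto $D$ has Beltrami coefficient of modulus at most $kb$. The logarithm of the distortion of $N\circ\Phi^\zeta$ is therefore at most

$$\log K-2\operatorname{artanh}b+2\operatorname{artanh}(kb)\le\log K-2(1-k)b .$$

Choose $\zeta$ so that $2(1-k)b=\eta$, and put $H=N\circ\Phi^\zeta\circ\Phi^{-1}$. Its Beltrami coefficient is $O(\eta)$. Since $H-\mathrm{id}$ is periodic, the Calderón–Zygmund inequality gives $\|D(H-\mathrm{id})\|_{L^4(\mathbb T)}\lesssim\eta$. We conclude by Morrey's inequality and $H(0)=0$. □

### 3.2 Teichmüller coordinates

A *structure* is a field $B_\nu$ on $\mathbb T$ with $\|\nu\|_{L^\infty}<1$. For a quasiconformal map $T$ we write

$$T^*B=(\det DT)\,DT^{-1}(B\circ T)DT^{-\top},\qquad T_*B=(T^{-1})^*B .$$

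Thus $T^*I=B_{\nu_T}$, and $B_\nu$ is called symmetric if $\nu$ is.

Let $\delta=1/n$ with $n\in\mathbb N$, and mark the points $z_j$ of $\Lambda=\delta(\mathbb Z+i\mathbb Z)\subset\mathbb T$. We write $B'\sim B$ if $B'=T^*B$ for a quasiconformal $T$ isotopic to the identity relative to $\Lambda$. The integrable holomorphic quadratic differentials on $\mathbb T\setminus\Lambda$ are $\varphi\,dz^2$, where $\varphi$ is an elliptic function with at most simple poles in $\Lambda$. We recall three classical results [4, 8].

- **(T1)** Every structure $B=B_\nu$ is equivalent to $B_{\|\psi\|\bar\psi/|\psi|}$ for exactly one such differential $\psi=\tau(B)$ with $\|\psi\|<1$. (The coefficient is zero if $\psi=0$.) Moreover $\|\psi\|\le\|\nu\|_{L^\infty}$.
- **(T2)** The map $\tau$ is continuous along uniformly elliptic sequences that converge in measure. Indeed, the normalized solutions of the Beltrami equations converge locally uniformly. Hence the marked tori converge, and $\tau$ is a global coordinate on Teichmüller space.
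- **(T3)** Let $\varphi\neq0$ be an integrable holomorphic quadratic differential on a Riemann surface of finite type, with natural coordinates $x+iy=\int\sqrt\varphi$. If $T$ is a quasiconformal self-map homotopic to the identity, then $\int|\partial_xT|\,dx\,dy\ge\int dx\,dy$. Here lengths are measured in the flat metric $dx^2+dy^2$.

Let $\mathcal Q$ be the finite-dimensional real space of symmetric differentials. By uniqueness in (T1), $\tau(B)\in\mathcal Q$ whenever $B$ is symmetric.

**Lemma 3.2.** *Let $B,B'$ be symmetric structures with eigenvalues in $[C^{-1},C]$ and $\tau(B)=\tau(B')$. Then $B'=T^*B$ for a symmetric map $T$ of bounded distortion with $\|T-\mathrm{id}\|_{L^\infty}\lesssim\delta$.*

*Proof.* Let $T$ realize the equivalence. It is unique, because a conformal automorphism of a torus that is isotopic to the identity and fixes a point is the identity. The conjugates of $T$ by the reflections realize the same equivalence, so $T$ is symmetric. Its lift to $\mathbb C$ fixes every point of $\delta(\mathbb Z+i\mathbb Z)$, and (Q1) gives the estimate. □

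### 3.3 A duality inequality

For any $\varphi\in L^1(\mathbb T)$, let $E(\varphi,B)$ be the $B$-energy of the one-form $\pm\operatorname{Re}(\sqrt\varphi\,dz)$. By (1),

$$E(\varphi,B_\nu)=\int_{\mathbb T}\frac{(1+|\nu|^2)|\varphi|-2\operatorname{Re}(\nu\varphi)}{1-|\nu|^2}. \tag{3}$$

For fixed $\operatorname{Re}(\nu\varphi)$, the integrand increases with $|\nu|$. Hence, if $|\nu|\le k$,

$$K\,E(\varphi,B_\nu)\le\|\varphi\|+C\Big(k\|\varphi\|-\operatorname{Re}\int\nu\varphi\Big). \tag{4}$$

The next statement is an analytic form of Minsky's inequality [16].

**Proposition 3.3.** *If $B'\sim B$ and $\varphi\in\mathcal Q$, then $E(\varphi,B)\,E(-\varphi,B')\ge\|\varphi\|^2$.*

*Proof.* Let $B'=T^*B$ and $\varphi\ne0$. Apply (T3) on the surface whose natural coordinates are $(x,ty)$, divide by $t$, and let $t\to0$. By dominated convergence,

$$\|\varphi\|\le\int|\partial_x(x\circ T)|\,dx\,dy=\int|T^*dx\wedge dy| .$$

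Since $\det B'=1$, the square of the last integral is at most the product of the $B'$-energies of $T^*dx$ and $dy$. These energies are $E(\varphi,B)$ and $E(-\varphi,B')$. □

## 4 Distortion of the nodal interpolant

The following estimate is a quantitative version of the Teichmüller–Wittich–Belinskii theorem [12, Ch. V]. At large scales it only requires control of the mean square oscillation of the coefficient. We denote discs by $U(x,t)$.

**Proposition 4.1.** *Let $G$ be a $K$-quasiconformal map of $\mathbb C$ with coefficient $\nu$. Suppose that, for some $x\in\mathbb C$, $S\ge1$ and $s>0$,*

$$\langle|\nu-\nu(x)|^2\rangle_{U(x,t)}^{1/2}\le St\quad\forall t>0,\qquad|\nu(y)-\nu(x)|\le S|y-x|\quad\forall y\in U(x,s).$$

*Let $\Delta\ni x$ be a triangle with angles at least $\theta_0$ and diameter $\ell\le c\min(s,1)$. Assume $S\ell|\log\ell|\le c$. Then the affine interpolant of $G$ on $\Delta$ preserves orientation, and its Beltrami coefficient differs from $\nu(x)$ by at most $CS\ell|\log\ell|$.*

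*Proof.* After an affine change of variables, which alters the constants by factors depending on $K$, we may assume $x=0$ and $\nu(0)=0$. Put $R=1/S$, $U_t=U(0,t)$ and $M(t)=t^{-1}\operatorname{diam}G(U_t)$. Summing over dyadic annuli gives

$$\int_{U_R}|\nu|\,|z|^{-2}\lesssim SR=1.$$

On $U_R\setminus\overline{U_t}$, the $B_\nu$-energies of $d\log|z|$ and $d\arg z$ are thus $2\pi\log(R/t)+O(1)$. By the length–area principle, the image annulus has modulus $\log(R/t)+O(1)$. Together with (Q1), this yields

$$M(t)\approx M:=M(R)\qquad(0<t\le R).$$

Apply the Cauchy–Pompeiu formula to $G-G(0)$ on $U_R$ and evaluate it on $U_\ell$. There are three kinds of terms.

- The boundary integral is holomorphic, with second derivative $O(M/R)=O(MS)$.
- An annulus $t<|w|<\min(2t,R)$ with $t\ge2\ell$ gives a holomorphic term. By (Q2) and the Cauchy–Schwarz inequality, its second derivative is bounded by $Ct^{-3}\int_{U_{2t}}|\nu||DG|\lesssim MS$.
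- The disc $U_{2\ell}$ gives a term bounded by $CS\ell\int_{U_{2\ell}}|DG(w)||w-z|^{-1}\,dw\lesssim MS\ell^2$, by (Q2) and Hölder's inequality.

There are $O(|\log\ell|)$ dyadic annuli. Hence, for some $a_0,a\in\mathbb C$,

$$G(z)=a_0+az+O(MS\ell^2|\log\ell|)\qquad(|z|\le\ell).$$

Since $M(\ell)\approx M$ and $S\ell|\log\ell|$ is small, we have $|a|\approx M$. By shape regularity, the differential of the interpolant differs from multiplication by $a$ by $O(|a|S\ell|\log\ell|)$. □

## 5 Construction of the approximating map

Let $L=|\log h|$. We use the scales

$$s=C_1hL,\qquad \delta=\frac1n\in[C_2sL^3,\,2C_2sL^3],\qquad\eta=C_3\delta, \tag{5}$$

with $C_1,C_2,C_3\ge1$ to be fixed later. Up to the end of Sect. 5.2, all constants are independent of these three. Let $\rho_s$ be a smooth nonnegative radial mollifier supported in $U(0,s)$.

### 5.1 Sliding the marked points

Let $Q$ be an orientation preserving diffeomorphism of $\mathbb T$. The pull-back of $\operatorname{Re}(\sqrt\varphi\,dz)$ by $Q$ is $\pm\operatorname{Re}(\sqrt{Q^\sharp\varphi}\,dz)$, where

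$$Q^\sharp\varphi=Q_z^2\,(\varphi\circ Q)+2Q_z\overline{Q_{\bar z}}\,|\varphi\circ Q|+\overline{Q_{\bar z}}^{\,2}\,\overline{\varphi\circ Q}. \tag{6}$$

By a change of variables,

$$E(\varphi,Q_*B)=E(Q^\sharp\varphi,B). \tag{7}$$

**Proposition 5.1.** *Let $\varphi\in\mathcal Q$ with $\|\varphi\|=1$ have residues $c_j$, and put $m=\sum_j|c_j|$. For $0\le\lambda\le\lambda_0:=c/L$ there are symmetric diffeomorphisms $Q_i=\mathrm{id}+X_i$, $i=1,2$, with $|X_i|\le\lambda\delta$ and $|DX_i|\le1/2$, such that $\varphi_1=Q_1^\sharp\varphi$ and $\varphi_2=Q_2^\sharp(-\varphi)$ satisfy*

$$\|\varphi_1\|+\|\varphi_2\|\le2-\lambda\delta m+C\delta. \tag{8}$$

*There is also a symmetric Lipschitz function $g$ with*

$$\|g\|\lesssim1,\qquad\|g-\varphi_1\|\lesssim sm,\qquad\|\nabla g\|\lesssim1+Lm. \tag{9}$$

*The fields $X_i$ (in $C^2$) and $g$ (in $C^0$) depend continuously on $(\varphi,\lambda)$.*

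*Proof.* Let $\psi=\rho_s*\varphi$. By the mean value property, $\psi-\varphi$ is the sum of the translates to $z_j$ of $c_j(\rho_s*z^{-1}-z^{-1})$. Hence $\|\psi-\varphi\|\lesssim sm$. Next, $\varphi$ is a constant plus a combination, with coefficients $c_j$, of translates of the periodic Cauchy kernel. The gradient of that kernel is $O(|z|^{-2})$, so

$$\|\nabla\psi\|\lesssim m|\log s|\le Lm .$$

Let $Z_j$ be the square of side $\delta$ centred at $z_j$, and let $b_j=\langle\psi\rangle_{Z_j}$. Put $\tilde b_j=b_j$ if $|b_j|\ge\delta$, and $\tilde b_j=0$ otherwise. The Poincaré inequality gives

$$\sum_j\int_{Z_j}\big(|\psi-\tilde b_j|+|\varphi-\tilde b_j|\big)\lesssim\delta(1+Lm). \tag{10}$$

Fix a smooth radial function $0\le\chi\le1$ supported in $U(0,1/3)$ with $\chi(0)=1$. Set

$$w_j=\frac{\bar c_j}{\max(|c_j|,\delta^2)},\qquad e_j=\frac{\bar b_j}{\max(|b_j|,\delta)},$$

and define on $Z_j$

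$$X_1=\lambda\delta\,\chi\Big(\frac{z-z_j}\delta\Big)\frac{w_j-e_j\bar w_j}2,\qquad X_2=-\lambda\delta\,\chi\Big(\frac{z-z_j}\delta\Big)\frac{w_j+e_j\bar w_j}2 .$$

These fields are symmetric and continuous in $(\varphi,\lambda)$. They satisfy $|DX_i|\lesssim\lambda$ and $|D^2X_i|\lesssim\lambda/\delta$, and each $Q_i$ maps $Z_j$ onto itself.

On $Z_j$ we have $\operatorname{Re}(\tilde b_j^{1/2}X_1)=0$ and $\operatorname{Im}(\tilde b_j^{1/2}X_2)=0$. Each displacement is thus tangent to the leaves of the corresponding constant form, and

$$Q_1^\sharp\tilde b_j=\tilde b_j,\qquad Q_2^\sharp(-\tilde b_j)=-\tilde b_j\qquad\text{on }Z_j. \tag{11}$$

The Beltrami coefficient $\mu$ of $Q_1^{-1}$ equals $-\partial_{\bar z}X_1+O(\lambda^2)$. By (3) and (7), restricted to $Z_j$,

$$\int_{Z_j}\big(|\varphi_1|-|\varphi|\big)=\int_{Z_j}\frac{2|\mu|^2|\varphi|-2\operatorname{Re}(\mu\varphi)}{1-|\mu|^2}.$$

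By (11), the right-hand side vanishes when $\varphi$ is replaced by $\tilde b_j$. We subtract this zero and use $\partial_{\bar z}\varphi=\pi\sum_jc_j\delta_{z_j}$, where $\delta_{z_j}$ is the Dirac mass. This gives

$$\int_{Z_j}\big(|\varphi_1|-|\varphi|\big)=-2\pi\operatorname{Re}\big(c_jX_1(z_j)\big)+O\Big(\lambda^2\int_{Z_j}|\varphi-\tilde b_j|\Big).$$

The same computation applies to $\varphi_2$, with leading term $+2\pi\operatorname{Re}(c_jX_2(z_j))$.

Now $(X_1-X_2)(z_j)=\lambda\delta w_j$. There are $4\delta^{-2}$ marked points, so $\sum_jc_jw_j\ge m-4$. With (10) we obtain

$$\|\varphi_1\|+\|\varphi_2\|\le2-2\pi\lambda\delta(m-4)+C\lambda^2\delta(1+Lm).$$

This proves (8) for $\lambda\le c/L$.

Finally, put $g=Q_1^\sharp\psi$. Formula (6) is Lipschitz in $\varphi\circ Q$, which gives the first two bounds in (9). On $Z_j$ we have $\nabla g=\nabla(Q_1^\sharp\psi-Q_1^\sharp\tilde b_j)$ by (11). Therefore

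$$|\nabla g|\lesssim|\nabla\psi|\circ Q_1+\lambda\delta^{-1}|\psi\circ Q_1-\tilde b_j| ,$$

and the last bound in (9) follows from (10). □

### 5.2 A coefficient with a pointwise margin

We now build a coefficient that nearly maximizes $\operatorname{Re}\int\nu g$ and leaves room for interpolation.

**Proposition 5.2.** *For every symmetric Lipschitz function $g$ on $\mathbb T$ there are a smooth symmetric coefficient $\nu$ and a function $1\le S\le3/s$ such that:*

(a) $|\nu(x)|\le k\,(1-csS(x))$ *for all $x$;*

(b) $\langle|\nu-\nu(x)|^2\rangle^{1/2}_{U(x,t)}\lesssim tS(x)$ *for all $x$ and $t>0$, and $|\nabla\nu|\lesssim S(x)$ on $U(x,s)$;*

(c) $k\|g\|-\operatorname{Re}\int\nu g\lesssim\delta+s\|g\|+sL\|\nabla g\|$.

*The map $g\mapsto\nu$ is continuous in the uniform norm.*

*Proof.* For a periodic function $f$ let $\operatorname{osc}(f,U)=\inf_{a\in\mathbb C}\langle|f-a|^2\rangle_U^{1/2}$. Put

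$$\nu_0=\frac{\bar g}{\max(|g|,\delta)},\qquad\omega_r(x)=\operatorname{osc}(\nu_0,U(x,r)),\qquad S=1+\sum_{r=s,2s,4s,\dots}\frac{\omega_r}r .$$

Since $\omega_r\le1$, we have $S\le3/s$. Define

$$\sigma=\frac{sS}6\le\frac12,\qquad\nu=k\,\rho_s*\big((1-\sigma)\nu_0\big).$$

Symmetry and continuous dependence are clear.

*Proof of (a).* If $|x-y|\le r$, then $\omega_r(y)\le2\omega_{2r}(x)$. Hence $S(y)\approx S(x)$ for $|x-y|\le s$, and (a) follows.

*Proof of (b).* Let $t\ge s$. Comparison with the next dyadic radius gives $\omega_t(x)\lesssim tS(x)$. For $r\le t$, Fubini's theorem gives $\langle\omega_r^2\rangle^{1/2}_{U(x,t)}\lesssim\omega_{2t}(x)$. For $r>t$, we have $\omega_r\le2\omega_{2r}(x)$ on $U(x,t)$. Summing over $r$,

$$\langle\sigma^2\rangle_{U(x,t)}^{1/2}\lesssim s\Big(1+\frac{\omega_{2t}(x)}s+S(x)\Big)\lesssim tS(x).$$

Thus $\operatorname{osc}((1-\sigma)\nu_0,U(x,t))\lesssim tS(x)$ for $t\ge s$. After mollification we get the same bound for $\nu$, and also $|\nabla\nu|\lesssim S(x)$ on $U(x,s)$. Telescoping the means of $\nu$ over dyadic discs proves (b).

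*Proof of (c).* Let $U=U(x_0,2r)$ with $r\le1$, and put $\beta=\langle g\rangle_U$ and $V=r\langle|\nabla g|\rangle_U$. The planar Sobolev–Poincaré inequality gives $\langle|g-\beta|^2\rangle_U^{1/2}\lesssim V$. We also have

$$\left|\nu_0-\frac{\bar\beta}{\max(|\beta|,\delta)}\right|\le\frac{2|g-\beta|}{\max(|\beta|,\delta)} .$$

Consequently $|\beta|\operatorname{osc}(\nu_0,U)\lesssim V$. Since $\langle|g|\rangle_U\le|\beta|+CV$ and $\operatorname{osc}(\nu_0,U)\le1$, it follows that

$$\langle|g|\rangle_U\operatorname{osc}(\nu_0,U)\lesssim V .$$

On $U(x_0,r)$ we have $\omega_r\le2\operatorname{osc}(\nu_0,U)$. Summing over a cover with bounded overlap, we obtain $\int|g|\,\omega_r\lesssim r\|\nabla g\|$.

There are $O(L)$ dyadic radii between $s$ and $1$, and the larger radii contribute $O(1)$ to $S$. Hence

$$\int\sigma|g|\lesssim s\|g\|+sL\|\nabla g\| .$$

Finally, since $\nu_0g\ge|g|-\delta$ and $|\mathbb T|=4$,

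$$\frac1k\operatorname{Re}\int\nu g=\operatorname{Re}\int(1-\sigma)\nu_0\,(\rho_s*g)\ge\int(1-\sigma)|g|-4\delta-s\|\nabla g\| .$$

This proves (c). □

### 5.3 The degree argument

**Proposition 5.3.** *Let $C_2$ and then $C_3$ be sufficiently large. Let $A$ be a symmetric structure with $A\le Ke^{-\eta}$. Then there is $T\in\mathcal A_C$ with $\|T-\mathrm{id}\|_{L^\infty}\lesssim\delta$ such that $T^*A=B_\nu$, where $\nu$ satisfies (a) and (b) of Proposition 5.2 for some function $1\le S\le3/s$.*

*Proof.* For $\varphi$ in the unit sphere of $\mathcal Q$, let $Q_i^\lambda$ be the maps of Proposition 5.1. Let $\nu_\varphi$ be the coefficient that Proposition 5.2 associates with $g$ for $\lambda=\lambda_0$. On the closed unit ball of $\mathcal Q$ define

$$F(r\varphi)=\tau\big((Q_1^{r\lambda_0})_*B_{r\nu_\varphi}\big)-\tau\big((Q_2^{r\lambda_0})_*A\big)\in\mathcal Q,\qquad0\le r\le1 .$$

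The value at $r=0$ does not depend on $\varphi$. The two structures are uniformly elliptic and depend continuously, in measure, on $r\varphi$. Hence $F$ is continuous by (T2). We claim that $F$ has a zero.

Fix $\varphi$ on the sphere, $\lambda\in[0,\lambda_0]$, and a symmetric coefficient $\nu$ with $|\nu|\le k$. Put $\mathcal D=k\|\varphi_1\|-\operatorname{Re}\int\nu\varphi_1$. By (7), (4), (8) and the arithmetic–geometric mean inequality,

$$
\begin{aligned}
E\big(\varphi,(Q_1^\lambda)_*B_\nu\big)\,E\big(-\varphi,(Q_2^\lambda)_*A\big)&\le e^{-\eta}\big(\|\varphi_1\|+C\mathcal D\big)\|\varphi_2\|\\
&\le e^{-\eta}\Big(1+\tfrac12\big(C\delta+C\mathcal D-\lambda\delta m\big)\Big)^2 .
\end{aligned}\tag{12}
$$

Whenever this is less than one, Proposition 3.3 shows that the two structures have different images under $\tau$.

For $\lambda=\lambda_0$ and $\nu=\nu_\varphi$, estimates (9) and (c) give

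$$\mathcal D\lesssim\delta+sL^2m .$$

By (5), $\lambda_0\delta\ge cC_2sL^2$. We choose $C_2$ so that the terms containing $m$ in (12) have a nonpositive sum. Then (12) is at most $e^{-\eta}(1+C\delta)^2$, which is less than one for $C_3$ large. So $F$ does not vanish on the sphere.

We deform $F$ on the sphere in two steps.

1. Keep $\lambda=\lambda_0$ and move $\nu_\varphi$ linearly to $k\bar\varphi_1/|\varphi_1|$. This decreases $\mathcal D$ to zero.
2. Decrease $\lambda$ to zero, always taking $\nu=k\bar\varphi_1/|\varphi_1|$ for the current $\varphi_1$. Here $\mathcal D=0$.

Since $\varphi_1\ne0$ a.e., the structures vary continuously in measure. Throughout both steps (12) stays below one, so the homotopy has no zeros. It ends at the map $\varphi\mapsto k\varphi-\tau(A)$. This map has degree one about the origin, because $\|\tau(A)\|<k$ by (T1). The claim follows.

At a zero $r\varphi$ of $F$, Lemma 3.2 gives a symmetric $T_0$, with displacement $O(\delta)$, such that

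$$(Q_1^{r\lambda_0})_*B_{r\nu_\varphi}=T_0^*(Q_2^{r\lambda_0})_*A .$$

Take $T=(Q_2^{r\lambda_0})^{-1}\circ T_0\circ Q_1^{r\lambda_0}$ and $\nu=r\nu_\varphi$. Properties (a) and (b) persist under multiplication by $r\in[0,1]$. □

### 5.4 Proof of Theorem 2.1

Take $H$ from Lemma 3.1, with $\eta$ as in (5). Apply Proposition 5.3 to $A=(H\circ\Phi)^*I$, and call the resulting map $T_1$. Then $G=H\circ\Phi\circ T_1\in\mathcal A_K$ has a Beltrami coefficient $\nu$ satisfying (a) and (b). Let $\Phi_h$ be the nodal interpolant of $G$.

Fix a triangle $\Delta\in\mathcal T_h$ and a point $x\in\Delta$. We have $hLS(x)\le3/C_1$. For $C_1$ large, Proposition 4.1 therefore applies with $CS(x)$ in place of $S$. It shows that $\Phi_h$ preserves orientation on $\Delta$, and that its Beltrami coefficient there has modulus at most

$$|\nu(x)|+ChLS(x)\le k-(kcC_1-C)\,hLS(x).$$

We fix $C_1$ so large that this is at most $k$.

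The reflected map $\Phi_h$ is now a quasiregular self-map of $\mathbb T$ homotopic to the identity. It is a branched covering of degree one, hence a homeomorphism. Thus $\Phi_h\in\mathcal A_{K,h}$.

The map $G^{-1}\circ\Phi_h$ is $K^2$-quasiconformal and fixes every node. By (Q1) it moves points by $O(h)$. Hence $\Phi_h=H\circ\Phi\circ T$ with $T=T_1\circ G^{-1}\circ\Phi_h$, and both $H$ and $T$ move points by $O(\delta)=O(\varepsilon_h)$.

The second estimate in (2) follows from (Q3). For the first, divide $D$ into squares $Z$ of side $\delta$. By (Q1), $|\Phi\circ T-\Phi|^2\lesssim|\Phi(Z)|$ on $Z$. Therefore

$$\int_D|\Phi\circ T-\Phi|^2\lesssim\delta^2\sum_Z|\Phi(Z)|=\delta^2 .$$

Composition with $H$ adds $O(\delta)$. □

## 6 Optimality and application to design

### 6.1 Lower bounds

**Proposition 6.1.** *Let $K>1$.*

(i) *For every affine subspace $Y\subset L^2(D;\mathbb C)$ of real dimension $d\ge1$ there is $\Phi\in\mathcal A_K$ with $\operatorname{dist}_{L^2}(\Phi,Y)\gtrsim d^{-1/2}$.*

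(ii) *If $\mathcal T_h$ is quasi-uniform and $h$ is small, there is $\Phi\in\mathcal A_K$ at uniform distance at least $ch^{1/K}$ from every map that is piecewise affine on $\mathcal T_h$. Here $c$ also depends on the quasi-uniformity constant.*

*Proof.* (i) Divide $D$ into $N^2$ equal squares with centres $x_j$, where $2(d+1)\le N^2\le8(d+1)$. Let $f_j=cN^{-1}\chi(N(z-x_j))$, with $\chi$ as in Sect. 5.1. These functions are orthogonal, with $L^2$ norms comparable to $N^{-2}$. For $c$ small, all the maps $\mathrm{id}+\sum_j\pm f_j$ belong to $\mathcal A_K$. Averaged over the signs, their squared distance from the linear span of $Y$ is at least

$$(N^2-d-1)\|f_1\|_{L^2}^2\gtrsim N^{-2}.$$

(ii) Let $x_0$ and $r\approx h$ be the incentre and inradius of a triangle containing the centre of $D$. Put

$$\Phi(z)=x_0+(z-x_0)(4|z-x_0|)^{1/K-1}\quad\text{for }|z-x_0|\le1/4,$$

and $\Phi(z)=z$ elsewhere. Then $\Phi\in\mathcal A_K$. Its second difference at the points $x_0$, $x_0+r/2$, $x_0+r$ has modulus comparable to $r^{1/K}$. That of an affine map vanishes. □

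On quasi-uniform meshes, the $L^2$ bound in (2) reads $O(d^{-1/2}\log^4d)$. By (i), parametrizations that are linear in their control variables, such as free-form deformations, can improve on it by at most the logarithmic factor.

### 6.2 A potential flow design problem

Let $\omega$ be a polygon with $\overline\omega\subset D$, and let $\Omega=D\setminus\overline\omega$ be the reference flow domain. For $\Phi\in\mathcal A_K$ let $u_\Phi$ be the weak solution of the Laplace equation in $\Phi(\Omega)$. It equals $0$ and $1$ on the left and right sides of $D$, and satisfies homogeneous Neumann conditions elsewhere.

Given a polygon $\Omega_{obs}\subset\Omega$ and a target velocity $z_d\in L^\infty(D;\mathbb R^2)$, we consider a cost of the type used in [14, Sect. 6.2]:

$$J(\Phi)=\frac12\int_{\Phi(\Omega_{obs})}|\nabla u_\Phi-z_d|^2 .$$

**Corollary 6.2.** *There are $\gamma=\gamma(K,\Omega)>0$ and a constant $C$, depending also on $\theta_0$ and the data, such that*

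$$0\le\min_{\mathcal A_{K,h}}J-\min_{\mathcal A_K}J\le C\varepsilon_h^\gamma .$$

*Proof.* Both classes are compact in the uniform norm. By (2), it suffices to show that $J$ is Hölder continuous on $\mathcal A_K$ in that norm.

The function $u_\Phi\circ\Phi$ solves a mixed problem on $\Omega$ with coefficient between $K^{-1}$ and $K$. By Gröger's theorem [10], it is bounded in $W^{1,q}(\Omega)$ for some $q=q(K,\Omega)>2$. Extend it into $\omega$ with the same regularity, and transport it back by $\Phi$. This gives an extension $u\in H^1(D)$ of $u_\Phi$. Define $u'$ likewise for a second map $\Phi'$, and let $\epsilon=\|\Phi-\Phi'\|_{L^\infty}$.

Let $Z$ be the union of the symmetric differences of $\Phi(U)$ and $\Phi'(U)$, for $U=\Omega$ and $U=\Omega_{obs}$. By (Q3), $\Phi^{-1}$ and $\Phi'^{-1}$ differ by $O(\epsilon^{1/K})$. Both preimages of $Z$ therefore lie within that distance of $\partial\Omega\cup\partial\Omega_{obs}$. From (1), (Q2) and Hölder's inequality,

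$$|Z|+\int_Z\big(|\nabla u|^2+|\nabla u'|^2\big)\le C\epsilon^{2\gamma_0}$$

for some $\gamma_0=\gamma_0(K,\Omega)>0$. Testing both state equations with $u-u'$ and subtracting, we get

$$\int_{\Phi(\Omega)\cap\Phi'(\Omega)}|\nabla(u-u')|^2\le C\epsilon^{2\gamma_0}.$$

Hence $|J(\Phi)-J(\Phi')|\le C\epsilon^{\gamma_0}$, and we can take $\gamma=\gamma_0/K$. □

**Remark 6.3.** Suppose that a reduced cost $J_n$ satisfies $|J-J_n|\le\Delta_n^J$ on $\mathcal P_{ad}$, with the discretization error included in $\Delta_n^J$. Then

$$\inf_{\mathcal P_{ad}}(J_n-\Delta_n^J)-C\varepsilon_h^\gamma\le\min_{\mathcal A_K}J\le\inf_{\mathcal P_{ad}}(J_n+\Delta_n^J).$$

A global RB enclosure thus extends to the unparametrized problem, at the price of an a priori term. We have not computed $C$, and we do not claim that $\gamma$ is sharp.

## 7 Conclusions

For side-preserving maps of a square, and for every $K>1$, piecewise affine parametrizations on a fixed shape-regular mesh approximate the whole quasiconformal class without relaxing its distortion bound. On quasi-uniform meshes their order is optimal up to logarithms. Within this class of shapes, the parametrization error of the potential flow problem above decays algebraically with the mesh size.

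The proof is an existence argument and does not provide an algorithm for $\Phi_h$. We do not know whether the logarithmic factor is necessary. The argument lets boundary points slide along the sides of the box, and it relies on planar Teichmüller theory. Pointwise boundary conditions and three-dimensional shapes are not covered.

## References

[1] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[2] S. Bartels and G. Wachsmuth. Numerical approximation of optimal convex shapes. arXiv:1810.10735, 2018.

[3] J. C. Bellido and C. Mora-Corral. Approximation of Hölder continuous homeomorphisms by piecewise affine homeomorphisms. *Houston J. Math.*, 37, 2011.

[4] L. Bers. Quasiconformal mappings and Teichmüller's theorem. In *Analytic Functions*, Princeton University Press, 1960.

[5] A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 178:443–452, 2013.

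[6] S. Daneri and A. Pratelli. Smooth approximation of bi-Lipschitz orientation-preserving homeomorphisms. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 31:567–589, 2014.

[7] D. Gallistl and D. Peterseim. Computation of quasilocal effective diffusion tensors and connections to the mathematical theory of homogenization. arXiv:1608.02092, 2016.

[8] F. P. Gardiner. *Teichmüller Theory and Quadratic Differentials*. Wiley, 1987.

[9] M. Goswami, X. Gu, V. P. Pingali, and G. Telang. Computing Teichmüller maps between polygons. arXiv:1401.6395, 2014.

[10] K. Gröger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.*, 283:679–687, 1989.

[11] T. Iwaniec, L. V. Kovalev, and J. Onninen. Diffeomorphic approximation of Sobolev homeomorphisms. *Arch. Ration. Mech. Anal.*, 201:1047–1067, 2011.

[12] O. Lehto and K. I. Virtanen. *Quasiconformal Mappings in the Plane*. Springer, second edition, 1973.

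[13] Y. Lipman. Bounded distortion mapping spaces for triangular meshes. *ACM Trans. Graph.*, 31(4), 2012.

[14] A. Manzoni and S. Pagani. A certified reduced basis method for PDE-constrained parametric optimization problems by an adjoint-based approach. MATHICSE Technical Report 15.2015, EPFL, 2015.

[15] B. B. McMillan. Indecomposable quasiconformal maps of manifolds. arXiv:2605.21894, 2026.

[16] Y. N. Minsky. Teichmüller geodesics and ends of hyperbolic 3-manifolds. *Topology*, 32:625–647, 1993.

[17] E. Reich and K. Strebel. Extremal quasiconformal mappings with given boundary values. In *Contributions to Analysis*, Academic Press, 1974.

[18] G. Rozza, D. B. P. Huynh, and A. T. Patera. Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations. *Arch. Comput. Methods Engrg.*, 15:229–275, 2008.
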